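\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SC}{\mathcal{S}_C}
\newcommand{\SM}{\mathcal{S}_M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Change-of-Basis View of the Graph Coupling Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph coupling model of dimension reduction, due to Van Assel, Espinasse,
Chiquet and Picard, rests on two theorems. The first says that a
shift-invariant Markov random field is integrable once each connected
component is centered. The second says that coupling two Wishart posteriors
yields PCA. We give short proofs of both under the original hypotheses. For
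the first, we extract a basis from the edge vectors, so that no tree has to be
ordered and no Jacobian computed. For the second, one QR factorization writes
the objective as a constant plus two nonnegative sums, which vanish when the
two equations defining PCA hold. This identifies every minimizer, including
for repeated or zero eigenvalues, without the Birkhoff--von Neumann theorem, a
trace rearrangement inequality or an analysis of stationary points.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dimension reduction (DR) is commonly performed either by spectral methods such
as Principal Component Analysis (PCA), or by neighbor embedding methods such
as t-SNE \cite{tsne} and UMAP \cite{umap}. Van Assel, Espinasse, Chiquet and
Picard \cite{vecp} placed the two families in a single model. A hidden graph
governs the rows of the data through a Markov random field (MRF), a second
graph governs the rows of the embedding, and the embedding is chosen to
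minimize the cross-entropy between the two posteriors. Their paper contains
two theorems. One gives the integrability needed to define the model behind
neighbor embeddings, and the other recovers PCA from its full-rank Gaussian
version. Since each is the main result for one of the two families, we prove
both.

In \cite{vecp}, integrability is obtained by bounding the density along a
spanning forest, ordering the nodes of each tree, and factorizing a Jacobian
matrix by means of a recursion. The PCA theorem is reduced to a trace minus
log-determinant problem, for which two routes are in use. The first pairs
eigenvalues through a trace rearrangement inequality. It is followed in
\cite{vecp}, where the inequality is derived from the Birkhoff--von Neumann
theorem, and recently by Hu \cite[Appendix A.1]{hu}. The second classifies and
compares stationary points. It comes from probabilistic principal and minor
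component analysis \cite{ppca,mca}, on which the Wishart models of Ravuri et
al.\ \cite{probdr} are built. A minimizer is also supplied by Spantini et al.\
\cite[Corollary 3.1]{spantini}, who treat a wider class of losses.

\paragraph{Outline.}
The data is a matrix $X\in\R^{n\times p}$ with rows $X_1,\dots,X_n$, and the
embedding is a matrix $Z\in\R^{n\times q}$ with $q<p$. We write $|A|$ for the
determinant of $A$ and $\mathcal{O}(q)$ for the orthogonal group. Each of our
two proofs consists of a choice of basis followed by one displayed
calculation. The results are stated and discussed in the main text, and are
proved in full in Appendix~\ref{sec:proofs}. No result of \cite{vecp} is used.

This note makes two contributions.
\begin{itemize}
\item We prove \cite[Theorem 1]{vecp} from the fact that a spanning family
contains a basis (Section~\ref{sec:mrf}). We keep the original domination idea
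and remove the tree ordering and the Jacobian computation, which make up most
of the original proof.
\item We prove \cite[Theorem 2]{vecp} by a different method, an exact formula
for the gap between the objective and its minimum (Section~\ref{sec:pca}).
Apart from the ordering of the eigenvalues, the only inequality used is
$\log t\le t-1$. The formula describes the whole set of minimizers.
\end{itemize}

\section{Integrability of Shift-Invariant Pairwise MRFs}\label{sec:mrf}

We fix a weight matrix $W\in\mathbb{N}^{n\times n}$ with zero diagonal. Its
edge set is $\mathcal{E}=\{(i,j): W_{ij}\ge 1\}$ and its total weight is
$W_{++}=\sum_{i,j}W_{ij}$. The Lebesgue measure on a Euclidean space $E$ is
written $\lambda_E$. It is the unit mass when $E=\{0\}$.

\subsection{Edge Vectors and the Graph Laplacian}

\begin{definition}
The edge vector of $e=(i,j)\in\mathcal{E}$ is the vector $b_e\in\R^n$ with
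entry $1$ at $i$, entry $-1$ at $j$ and zeros elsewhere. We set
$H=\operatorname{span}\{b_e: e\in\mathcal{E}\}$.
\end{definition}

The graph Laplacian of $W+W^\top$ is $L=\sum_{e\in\mathcal{E}}W_e\,b_eb_e^\top$.
Since $x^\top Lx=\sum_e W_e(b_e^\top x)^2$, we have $\ker L=H^\perp$, the space
of vectors that are constant on each connected component (CC). Hence the space
of CC-wise centered data is
\[
\SC=(\ker L)^\perp\otimes\R^p
=\{X\in\R^{n\times p}:\text{ every column of $X$ lies in }H\}.
\]
Its orthogonal complement $\SM=(\ker L)\otimes\R^p$ carries the means of the
CCs.

\subsection{Edge Differences as Coordinates}

A kernel $k\colon\R^p\to\R_+$ defines the unnormalized density
\[
f_k(X,W)=\prod_{(i,j)\in\mathcal{E}}k(X_i-X_j)^{W_{ij}}
=\prod_{e\in\mathcal{E}}k(X^\top b_e)^{W_e}.
\]

\begin{theorem}[{\cite[Theorem 1]{vecp}}]\label{thm:mrf}
For every integrable and essentially bounded kernel $k\colon\R^p\to\R_+$,
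\[
\int_{\SC}f_k(X,W)\,\lambda_{\SC}(dX)<\infty .
\]
\end{theorem}

The proof is in Appendix~\ref{proof:mrf}. Some of the differences $X^\top b_e$
form a system of linear coordinates on $\SC$. We integrate one factor $k$ in
each coordinate and bound all remaining factors by a constant.

\begin{remark}
The density is invariant under translation by $\SM\ne\{0\}$. By Tonelli's
theorem, its integral over $\R^{n\times p}$ is therefore infinite whenever its
integral over $\SC$ is positive. This is the degeneracy studied in
\cite{vecp}.
\end{remark}

\begin{remark}
The proof is unchanged if each edge has its own integrable and essentially
bounded kernel. In particular, it covers node-specific bandwidths
$k(\cdot/\tau_i)$.
\end{remark}

\paragraph{Relation to Earlier Arguments.}
Bases of edge vectors correspond to spanning forests, so our dominating
function is that of \cite{vecp}. Integrating such a function one leaf at a
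time is also folklore in statistical mechanics. The simplification is that we
never use this correspondence, nor any fact about trees: the change of
variables is invertible because it comes from a basis, and its Jacobian is a
constant whose value is irrelevant. Selecting a basis from a family of linear
forms is a familiar step in the theory of Brascamp--Lieb inequalities
\cite{barthe}.

\section{PCA as the Solution of Precision Coupling}\label{sec:pca}

In this section the Laplacian is replaced by a full-rank precision matrix with
a Wishart prior $\mathcal{W}$. Let $d_1\ge\dots\ge d_n\ge0$ be the eigenvalues
of $XX^\top$, put $d_j=0$ for $j>n$, and let $D=\diag(d_1,\dots,d_q)$.

\begin{definition}\label{def:pca}
A matrix $Z\in\R^{n\times q}$ is a PCA embedding of $X$ with $q$ components
if, for some $Q\in\mathcal{O}(q)$, the matrix $Y=ZQ$ satisfies
\begin{equation}\label{eq:pca}
XX^\top Y=YD\qquad\text{and}\qquad Y^\top Y=D .
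\end{equation}
\end{definition}

In words, the $j$th column of $Y$ is $\sqrt{d_j}\,v_j$, where the $v_j$ are
orthonormal leading eigenvectors of $XX^\top$, and it is zero if $d_j=0$. Such
embeddings exist by the spectral theorem. As in \cite{vecp}, they are defined
up to rotation and no centering is applied to $X$.

\subsection{Retrieving PCA from a QR Factorization}

\begin{theorem}[{\cite[Theorem 2]{vecp}}]\label{thm:pca}
Fix $\nu\ge n$ and take the priors $\Theta_X\sim\mathcal{W}(\nu,I_n)$ and
$\Theta_Z\sim\mathcal{W}(\nu+p-q,I_n)$. Given $\Theta_X$, let the columns of
$X$ be independent $\mathcal{N}(0,\Theta_X^{-1})$ vectors, and likewise for
$Z$ given $\Theta_Z$. Write $\mathbb{P}(\Theta_Z=\cdot\mid Z)$ for the
posterior density. For every $X$, the minimizers over $\R^{n\times q}$ of
\[
\mathcal{H}(Z)=-\mathbb{E}_{\Theta_X\mid X}
\big[\log\mathbb{P}(\Theta_Z=\Theta_X\mid Z)\big]
\]
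are exactly the PCA embeddings of $X$ with $q$ components.
\end{theorem}

The proof is in Appendix~\ref{proof:pca}. The objective is unchanged when $Z$
is replaced by $ZQ$ with $Q$ orthogonal. This freedom is usually spent on
making the columns of $Z$ orthogonal. We spend it on making $Z$ lower
triangular in an eigenbasis of $XX^\top$. The $j$th column then involves only
eigenvalues that are at most $d_j$, so it can be compared with the $j$th
principal component directly. The result is identity \eqref{eq:gap}, which has
one nonnegative sum for each equation in \eqref{eq:pca}.

\subsection{Interpretations}

\paragraph{Steps That Disappear.}
The rearrangement route is brief once the trace inequality is granted, but
that inequality is what aligns $Z$ with the eigenvectors of $XX^\top$. It
needs its own proof, and its equality case is needed to find all minimizers.
The stationary point route must show that a minimum exists, differentiate the
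objective, solve the resulting matrix equation and compare the solutions.
Identity \eqref{eq:gap} is checked by expanding a trace and a determinant. It
gives the lower bound and its equality case together, with no distinction of
cases according to ranks or multiplicities.

\paragraph{Origin of the Ingredients.}
Triangular loading matrices are a standard normalization in factor analysis
\cite{geweke}. Choosing the $j$th vector orthogonal to the first $j-1$
eigenvectors is the device behind the classical minimax principles
\cite[Chapter III]{bhatia}. The last sum in \eqref{eq:gap} is Stein's loss
\cite{stein}. The conjugacy calculation that opens the proof is the standard
one, also made in \cite{vecp}. What we add is the combination of these
ingredients into \eqref{eq:gap}, which we have not seen elsewhere.

\subsection{Coupling the CC-wise Means}

The result behind the \textit{ccPCA} initialization of \cite{vecp} follows at
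once. Fix a graph $W$ with $R$ CCs, common to $X$ and $Z$, and let the columns
of $U\in\R^{n\times R}$ be the normalized indicators of the CCs. Take
$\varepsilon>0$, $\nu\ge n$, $\Theta_X\sim\mathcal{W}(\nu,I_R)$ and
$\Theta_Z\sim\mathcal{W}(\nu+p-q,I_R)$. Given $\Theta_X$, the columns of
$U^\top X$ are independent $\mathcal{N}(0,(\varepsilon\Theta_X)^{-1})$
vectors. The centered part $X-UU^\top X$ is independent of
$(\Theta_X,U^\top X)$. The model for $Z$ is analogous.

\begin{corollary}[{\cite[Corollary 1]{vecp}}]\label{cor:cc}
In this model, for every $\varepsilon>0$, the minimizers of $\mathcal{H}$ over
$(\ker L)\otimes\R^q$ are exactly the PCA embeddings of $UU^\top X$ with $q$
components.
\end{corollary}

\section{Conclusion and Perspectives}

Both graph coupling theorems follow from a suitable choice of coordinates:
edge differences for the degenerate model, and a triangular form for the
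full-rank one. Identity \eqref{eq:gap} also measures how far a given embedding
is from optimal. It may therefore be useful when the coupling problem is only
solved approximately. Whether a similar identity exists for non-Gaussian
full-rank models is a question we leave open.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:mrf}}\label{proof:mrf}

The edge vectors span $H$, so they contain a basis $(b_e)_{e\in B}$ of $H$.
Put $y_e=X^\top b_e\in\R^p$. A vector of $H$ is determined by its inner
products with a basis, and these can be prescribed freely. Applying this to
each column of $X$ shows that $X\mapsto(y_e)_{e\in B}$ is a linear isomorphism
from $\SC$ onto $(\R^p)^B$. It therefore carries $\lambda_{\SC}$ to $c$ times
Lebesgue measure, for some $0<c<\infty$.

Choose $M\ge1$ with $k\le M$ almost everywhere. For each $e\in\mathcal{E}$,
the linear map $X\mapsto y_e$ sends $\SC$ onto $\R^p$, because
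$0\ne b_e\in H$. Preimages of null sets are thus null, and $k(y_e)\le M$ for
$\lambda_{\SC}$-almost every $X$. Keep one factor $k(y_e)$ for each $e\in B$,
which is possible as $W_e\ge1$, and bound all other factors by $M$. Tonelli's
theorem gives
\[
\int_{\SC}f_k(X,W)\,\lambda_{\SC}(dX)
\le M^{W_{++}}\int_{\SC}\prod_{e\in B}k(y_e)\,\lambda_{\SC}(dX)
=c\,M^{W_{++}}\prod_{e\in B}\int_{\R^p}k(y)\,dy<\infty .\qquad\square
\]

\subsection{Proof of Theorem \ref{thm:pca}}\label{proof:pca}

\paragraph{The objective.}
For $m\ge n$, the law $\mathcal{W}(m,\Sigma)$ has density
\[
c_{m,n}\,|\Sigma|^{-m/2}\,|\Theta|^{(m-n-1)/2}\,e^{-\tr(\Sigma^{-1}\Theta)/2}
\]
on positive definite matrices. Its mean is $m\Sigma$, and $\log|\Theta|$ is
integrable \cite[Section 3.2]{muirhead}. The likelihood of $X$ is proportional
to $|\Theta_X|^{p/2}e^{-\tr(XX^\top\Theta_X)/2}$, and similarly for $Z$ with
$q$ in place of $p$. With $m=\nu+p$, the two posteriors are therefore
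$\mathcal{W}(m,(I_n+XX^\top)^{-1})$ and $\mathcal{W}(m,(I_n+ZZ^\top)^{-1})$.
Substituting the mean of the first into the log-density of the second, and
using $|I_n+ZZ^\top|=|I_q+Z^\top Z|$, shows that $\mathcal{H}(Z)$ equals
$\frac m2F(Z)$ plus a finite constant, where
\[
F(Z)=\tr\big(Z^\top(I_n+XX^\top)^{-1}Z\big)-\log|I_q+Z^\top Z| .
\]
Note that $F(ZQ)=F(Z)$ for all $Q\in\mathcal{O}(q)$.

Put $a_i=1/(1+d_i)$, so that $0<a_1\le a_2\le\cdots$. If $Y$ satisfies
\eqref{eq:pca}, then $(I_n+XX^\top)^{-1}Y=Y(I_q+D)^{-1}$. Hence at every PCA
embedding $F$ takes the value
\[
F^\star=\tr\big(D(I_q+D)^{-1}\big)-\log|I_q+D|=\sum_{j=1}^q(1-a_j+\log a_j).
\]

\paragraph{The identity.}
Let $Z\in\R^{n\times q}$ be arbitrary, and write
$XX^\top=V\diag(d_1,\dots,d_n)V^\top$ with $V\in\mathcal{O}(n)$. A QR
factorization $Z^\top V=QT^\top$, which exists whatever the rank of $Z$,
provides $Q\in\mathcal{O}(q)$ such that
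\[
T=V^\top ZQ\in\R^{n\times q}\qquad\text{satisfies}\qquad T_{ij}=0\ \text{ for } i<j .
\]
Let $\mu_1,\dots,\mu_q>0$ be the eigenvalues of the positive definite matrix
\[
S=(I_q+D)^{-1/2}\,(I_q+T^\top T)\,(I_q+D)^{-1/2}.
\]
Writing out $F(ZQ)$, $\tr S$ and $\log|S|$ gives
\begin{align*}
F(Z)&=\textstyle\sum_{i,j}a_iT_{ij}^2-\log|I_q+T^\top T|,\\
\textstyle\sum_j\mu_j&=\textstyle\sum_{i,j}a_jT_{ij}^2+\sum_ja_j,\\
\textstyle\sum_j\log\mu_j&=\textstyle\log|I_q+T^\top T|+\sum_j\log a_j,
\end{align*}
where $1\le i\le n$ and $1\le j\le q$. Combining the three lines,
\begin{equation}\label{eq:gap}
\boxed{\;F(Z)-F^\star=\sum_{i\ge j}(a_i-a_j)\,T_{ij}^2
\;+\;\sum_{j}(\mu_j-1-\log\mu_j).\;}
\end{equation}

\paragraph{The minimizers.}
Every term on the right of \eqref{eq:gap} is nonnegative, so $F\ge F^\star$
and all PCA embeddings are minimizers. Conversely, if $F(Z)=F^\star$, then
every term vanishes. Put $Y=ZQ=VT$. The first sum gives $d_iT_{ij}=T_{ij}d_j$
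for all $i,j$, that is, $XX^\top Y=YD$. The second gives $\mu_j=1$ for all
$j$, so $S=I_q$, that is, $Y^\top Y=D$. These are the equations
\eqref{eq:pca}.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:cc}}

The posteriors depend only on $\bar X=\sqrt\varepsilon\,U^\top X$ and
$\bar Z=\sqrt\varepsilon\,U^\top Z$, which follow the model of
Theorem~\ref{thm:pca} with $R$ rows. Moreover, $Z\mapsto\bar Z$ is a bijection
from $(\ker L)\otimes\R^q$ onto $\R^{R\times q}$. The minimizers are therefore
the matrices $\varepsilon^{-1/2}U\bar Z$, where $\bar Z$ is a PCA embedding of
$\bar X$. Since $U^\top U=I_R$, the map $(d,v)\mapsto(d/\varepsilon,Uv)$ is a
bijection from the eigenpairs of $\bar X\bar X^\top$ with $d>0$ to those of
$(UU^\top X)(UU^\top X)^\top$, and it preserves inner products of
eigenvectors. So these matrices are exactly the PCA embeddings of
$UU^\top X$.\hfill$\square$

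\end{document}
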